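\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\Nr}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\zb}{\bar z}
\newcommand{\Cp}[1]{C^{#1}_{\mathrm{par}}}

\title{\bf Finite-horizon Optimal Consumption and Investment with Costly Adjustment of Uninsurable Income}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We solve the consumption and investment problem of a worker who can buy additional labor income at a fixed price until retirement, must keep her wealth nonnegative, and bears income risk that the market does not span. Income is a geometric Brownian motion between purchases, coefficients are constant, and utility is a power function. We assume that the Merton problem is well posed and exclude one degenerate value of the market price of risk. Ha and Jeon solved the case of riskless income through a linear dual equation and left the unspanned case open, because that equation becomes nonlinear. We show that their structure survives: the Euler derivative of the inverse consumption map solves the linearized equation with a constant source. A nonlocal hodograph transformation then gives a classical value function, infinitely differentiable free boundaries and a unique optimal strategy. Purchases stop during a final window whose exact length depends neither on preferences nor on the size of the uninsurable risk. When this length is finite, the wealth threshold for a purchase has a simple pole at the start of the window, and we compute its residue. With riskless income the threshold grows more slowly than every power.
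\end{abstract}

\section{Introduction}

How much a worker should spend on raising her future earnings is a classical question \citep{BP}. Two frictions separate the answer from a present value rule. Future earnings cannot be pledged, and their risk cannot be insured \citep{LW}. \citet{HJ} recently solved a continuous-time model of the first friction. Their investor trades a bond and a stock, keeps her wealth nonnegative, and may buy riskless income until a fixed retirement date. They find a final window without purchases and, before it, two smooth free boundaries, one of which escapes to infinity as the window begins.

Their analysis is built on the Euler derivative $W$ of the inverse consumption map. In their concluding remarks they observe that this structure relies on the linearity of the dual equation, which cannot be expected when income risk is unspanned. This paper solves the unspanned case. Income follows a geometric Brownian motion with arbitrary drift, a traded component and a nonzero nontraded component. Relative risk aversion is constant and different from one. The remaining restrictions, in Assumption~\ref{ass}, are the analogues of those made for riskless income.

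The first result is that the window is unaffected by uninsurable risk. Let $\varphi(\tau)$ be the value of a unit of income received for $\tau$ years, computed with no premium for nontraded risk, and let $p$ be its price. The purchase region is nonempty exactly when $\varphi(\tau)>p$. For riskless income one direction follows from a pathwise comparison. That comparison is not available here, since over any period a purchase earns more than its cost with positive probability and this gain cannot be replicated.

The second result is the full regularity theory. Both free boundaries are infinitely differentiable, and the value function is a classical solution at positive wealth. Below the purchase threshold it is a smooth function of time and of the square root of wealth, up to the borrowing constraint. The optimal strategy is unique and reflects the consumption--income ratio between the two boundaries.

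The third result shows where the risk matters. Let $\tau_p$ be the length of the window, assumed finite, and $\zb(\tau)$ the wealth--income ratio at which income is bought. We prove
\[
 \zb(\tau)=\frac{C_*}{\tau-\tau_p}+O(1)\qquad(\tau\downarrow\tau_p)
\]
with an explicit $C_*>0$. For riskless income, $\log\zb$ grows at most like $\sqrt{\log(1/(\tau-\tau_p))}$ \citep{HJ}. An arbitrarily small uninsurable risk therefore changes the law of the blow-up. We also obtain a lower bound for $\zb$, valid at all horizons, that grows linearly in risk aversion.

The proofs rest on homogeneity, which takes over the role of linearity. The nonlinear part of the dual equation is homogeneous of degree one, so $W$ solves the \emph{linearized} equation with source one. A second identity shows that the nonlinearity contributes a positive square to the equation for the slope of $W$. This keeps $W$ strictly increasing, also at the purchase boundary, where the prescribed slope has no sign a priori. We can then use $W$ as the space variable. The resulting equation is nonlocal, and we solve it on the whole horizon at once by approximating the price with a time dependent one for which both boundaries are always finite.

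\paragraph{Related literature.}
Borrowing constraints with spanned income are treated by \citet{HP} and \citet{EJ}. For exogenous unspanned income on an infinite horizon, see \citet{DFSZ}, who prove smoothness of the value function, and \citet{Koo} and \citet{WWY}. \citet{BCMS} study a finite horizon with utility from terminal wealth. These papers have no income purchases. Concavity of the consumption function under income risk goes back to \citet{CK}, and our large wealth expansion is a constrained counterpart of the small position expansion of \citet{Hen}.

A final period without purchases also occurs under transaction costs \citep{LL,DY,DJLY}. In that setting a recent preprint (arXiv:2612.37101, Theorem~8.4) finds that, at a fixed date, the buy boundary diverges at the order of the inverse distance to the critical spread. \citet{CQ} prove Lipschitz regularity of free boundaries, away from corners, for a class of stationary concave singular control problems. \citet{HJO} obtain smooth thresholds, outside an exceptional set, for consumption adjustment in a complete market. These results do not cover the present problem.

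From \citet{HJ} we take the model, the Euler derivative, its use as a hodograph variable in the sense of \citet{KN}, the form of one barrier, and the verification with two shadow prices. Our bound on the time derivative is in the spirit of their cone estimate and of \citet{BC}. The identities for the linearized operator, the construction for the nonlinear equation, the blow-up law and the uniqueness argument are the new ingredients.

\paragraph{Organization.}
Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:con} constructs the free boundaries, and Section~\ref{sec:ver} proves optimality. Section~\ref{sec:imp} discusses implications, and Section~\ref{sec:end} concludes.

\section{Model and main results}\label{sec:model}

\subsection{Market, income and controls}
Let $B$ and $B^\perp$ be independent Brownian motions with their augmented filtration. A bond pays interest $r>0$, and a stock driven by $B$ has volatility $\sigma>0$ and market price of risk $\theta$. No asset is driven by $B^\perp$. Retirement occurs at $T$, and a unit of income flow costs $p>0$.

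A strategy on $[t,T]$ consists of progressively measurable consumption $c\ge0$ and stock holdings $\pi$ with $\int_t^T(c_s+\pi_s^2)\dd s<\infty$ almost surely, and of cumulative purchases $I$, which are adapted, right-continuous and nondecreasing with $I_{t-}=0$. Income and wealth satisfy
\begin{align}
 \mathrm d\Xi_s&=\Xi_s(\mu_I\dd s+\sigma_I\dd B_s+\eta\dd B^\perp_s)+\mathrm dI_s,&\Xi_{t-}&=\xi>0,\\
 \mathrm dX_s&=(rX_s+\sigma\theta\pi_s-c_s+\Xi_s)\dd s+\sigma\pi_s\dd B_s-p\dd I_s,&X_{t-}&=x\ge0,\label{eq:wealth}
\end{align}
with real constants $\mu_I,\sigma_I,\eta$. Admissibility means $X\ge0$ on $[t,T]$.

\subsection{Preferences and the retirement payoff}
Let $u(c)=c^{1-\gamma}/(1-\gamma)$ with $0<\gamma\ne1$, let $\beta>0$, and set
\[
 K=r+\frac{\beta-r}{\gamma}+\frac{\gamma-1}{2\gamma^2}\theta^2 .
\]

\begin{assumption}\label{ass}
$K>0$, $\theta\ne\gamma\sigma_I$ and $\eta>0$.
\end{assumption}

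This assumption is in force throughout. At retirement the investor receives the Merton value $R(x)=K^{-\gamma}u(x)$, so that
\[
 V(t,x,\xi)=\sup\E\Bigl[\int_t^T\ee^{-\beta(s-t)}u(c_s)\dd s+\ee^{-\beta(T-t)}R(X_T)\Bigr],
\]
where the supremum is over admissible strategies. The model of \citet{HJ} is the case $\mu_I=\sigma_I=\eta=0$.

\subsection{Main results}
Write $\tau=T-t$ and $z=x/\xi$. By scaling, $V=\xi^{1-\gamma}v(\tau,z)$. Define
\begin{gather*}
 \delta=r-\mu_I+\theta\sigma_I,\qquad \vartheta=\theta-\gamma\sigma_I,\qquad \varphi(\tau)=\int_0^\tau\ee^{-\delta s}\dd s,\\
 a=\frac{\vartheta^2}{2\gamma^2},\qquad \nu=\frac{\eta^2}2,\qquad \bar a=a+\nu,\qquad b=\delta-K .
\end{gather*}
The rate $\delta$ may have either sign. If $\delta p<1$, let $\tau_p$ solve $\varphi(\tau_p)=p$. Otherwise let $\tau_p=\infty$, in which case statements about $\tau>\tau_p$ are void. With $\beta_0=\gamma K+(1-\gamma)(\delta+\gamma a)$, the dynamic programming equation is
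\begin{equation}\label{eq:HJB}
 \max\bigl\{\mathcal Hv,\ (1-\gamma)v-(z+p)v_z\bigr\}=0,
\end{equation}
where
\[
 \mathcal Hv=-v_\tau-\frac{\vartheta^2v_z^2}{2v_{zz}}+(\delta z+1)v_z-\beta_0v+\frac{\gamma v_z^{1-1/\gamma}}{1-\gamma}
 +\nu\bigl(z^2v_{zz}+2\gamma zv_z-\gamma(1-\gamma)v\bigr).
\]
The \emph{purchase region} is the set of ratios $z$ at which $Q=V_\xi/V_x$ equals $p$.

\begin{theorem}\label{thm:main}
There are $L\in C^\infty((0,\infty))$ and $H,\zb,d\in C^\infty((\tau_p,\infty))$, independent of $T$, with $0<L<1$, $L<H$ and $\zb=dH-p>0$, such that the following holds. Put $H=\zb=\infty$ for $\tau\le\tau_p$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The purchase region is empty for $\tau\le\tau_p$ and equals $[\zb(\tau),\infty)$ for $\tau>\tau_p$. On it, $v=d(\tau)^\gamma u(z+p)$.
\item For $\tau,z>0$ the function $v$ is $C^{1,2}$, satisfies $v_z>0>v_{zz}$, and solves \eqref{eq:HJB}.
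\item On $\{\tau>0,\ 0\le z\le\zb(\tau)\}$ it is a $C^\infty$ function of $(\tau,\sqrt z)$, and
\[
 v_{zz}=-\gamma L^{-\gamma}\sqrt{\frac{a}{2(1-L)z}}+O(1)\qquad(z\downarrow0).
\]
\item The consumption--income ratio $\lambda=v_z^{-1/\gamma}$ is increasing and concave in $z$. It equals $L$ at $z=0$ and $H$ at $z=\zb$. The function $W=\lambda/\lambda_z-z$ increases strictly from $0$ to $\min\{p,\varphi(\tau)\}$ as $z$ goes from $0$ to $\zb(\tau)$.
\end{enumerate}
\end{theorem}

The effect of the nontraded risk on the threshold is measured by
\begin{equation}\label{eq:chi}
 \chi(\tau)=\gamma\eta^2\int_0^\tau\ee^{k(\tau-s)}\varphi(s)^2\dd s,\qquad k=\frac{\vartheta^2}{\gamma^2}+\eta^2+K-2\delta .
\end{equation}

\begin{theorem}\label{thm:pole}
Let $\delta p<1$. For $0<\tau\le\tau_p$ we have $Q=\varphi(\tau)-\chi(\tau)/z+O(z^{-2})$ as $z\to\infty$. The threshold satisfies
\begin{align}
 \zb(\tau)&=\frac{\chi(\tau_p)}{(1-\delta p)(\tau-\tau_p)}+O(1)&&(\tau\downarrow\tau_p),\label{eq:pole}\\
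 \zb(\tau)&>\frac{\gamma\eta^2p^2}{1-\delta p}-p&&(\tau>\tau_p).\label{eq:floor}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:optimal}
For every $(t,x,\xi)$ with $t<T$ the value is finite, and there is an optimal strategy, unique up to null sets. If $x/\xi>\zb(T-t)$, it starts with the purchase that lowers the ratio to $\zb(T-t)$. Afterwards it keeps $X^*_s/\Xi^*_s\le\zb(T-s)$ and buys only when equality holds. In particular it buys nothing when $T-s\le\tau_p$. With $\lambda$ and $W$ evaluated at the current state,
\begin{equation}\label{eq:policy}
 c^*=\lambda\,\Xi^*,\qquad \pi^*=\frac{\theta X^*+\vartheta W\Xi^*}{\gamma\sigma},\qquad X^*_T=\frac{c^*_T}{K}.
\end{equation}
\end{theorem}

Taking $p>\varphi(T)$, Theorems~\ref{thm:main} and~\ref{thm:optimal} also solve the finite-horizon problem with exogenous unspanned income.

\section{Construction of the free boundaries}\label{sec:con}

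In this section we build a candidate for $v$. It is identified with the value function in Section~\ref{sec:ver}.

\subsection{Dual reduction}
Let $z=\X(\tau,\lambda)$ be the inverse of $\lambda=v_z^{-1/\gamma}$, let $\zeta=\log\lambda$, and put
\[
 N=\X_\zeta,\qquad W=N-\X,\qquad \omega=\frac WN,\qquad A=a+\nu(1-\omega)^2,\qquad U=AW_\zeta .
\]
Then $W_\zeta=\lambda^2\X_{\lambda\lambda}$ and
\begin{equation}\label{eq:elem}
 N_\zeta=N+W_\zeta,\qquad N\omega_\zeta=(1-\omega)W_\zeta-W,\qquad \nu(\omega W)_\zeta=(\bar a-A)W_\zeta-\nu\omega W .
\end{equation}
Formal differentiation of $\mathcal Hv=0$ in $z$ leads to
\begin{equation}\label{eq:X}
 \X_\tau=U-KN+\delta W+\nu(1+\gamma)\omega W+\lambda-1 ,
\end{equation}
which we take as our starting point. Applying $\partial_\zeta-1$ and using \eqref{eq:elem} gives
\begin{equation}\label{eq:W}
 W_\tau=U_\zeta-(2+\gamma)U+b_1W_\zeta+f,
\end{equation}
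where $b_1=b+(1+\gamma)\bar a$ and $f=1-\delta W-2\nu(1+\gamma)\omega W$.

The right side of \eqref{eq:X} has the form $F(\X,\X_\zeta,\X_{\zeta\zeta})+\lambda-1$, with $F$ homogeneous of degree one. Its linearization at a solution is
\begin{gather*}
 \LL=\partial_\tau-A\partial_{\zeta\zeta}-F_1\partial_\zeta-F_0,\\
 F_1=b_1-(2+\gamma)A-2\nu(1-\omega)^2\frac{W_\zeta}N,\qquad
 F_0=2\nu(1-\omega)\frac{W_\zeta}N-\delta-2\nu(1+\gamma)\omega .
\end{gather*}

\begin{lemma}\label{lem:id}
A smooth solution of \eqref{eq:X} with $N>0$ satisfies
\begin{gather}
 \LL\X_\tau=0,\qquad \LL N=\lambda,\qquad \LL W=1,\label{eq:three}\\
 \LL U=2\nu(1-\omega)(\omega\lambda-1)\frac{W_\zeta}N+2\nu(1+\gamma)AN\omega_\zeta^2 .\label{eq:LU}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:X} in $\tau$ and in $\zeta$ gives the first two identities. Euler's relation for $F$ gives $\LL\X=\lambda-1$, and hence the third. Identity \eqref{eq:LU} is derived from these in Appendix~\ref{app}.
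\end{proof}

\subsection{The nonlocal hodograph transformation}
Let $P(\tau)>0$ be a smooth price and $m=1-\delta P-P'$. We look for the inverse $\zeta=\rho(\tau,w)$ of $w=W$ on $0\le w\le P(\tau)$. Given $\rho$ with $\rho_w>0$, define
\begin{equation}\label{eq:omega}
 \lambda=\ee^\rho,\qquad N=\lambda\int_0^w\ee^{-\rho(\tau,w')}\dd w',\qquad
 \frac1\omega=\frac Nw=\int_0^1\ee^{\rho(\tau,w)-\rho(\tau,sw)}\dd s .
\end{equation}
Define $A$ and $f$ as before, with $W=w$, and let $U=A/\rho_w$. The hodograph problem is
\begin{equation}\label{eq:hodo}
\begin{gathered}
 \rho_\tau=-U_w+(2+\gamma)A-b_1-f\rho_w,\\
 U=1-\lambda\ \text{ at }w=0,\qquad U=\frac m\gamma-2\nu\omega P\ \text{ at }w=P .
\end{gathered}
\end{equation}
Solutions are always required to have $0<\rho_w<\infty$, so that $U>0$. We write $L$ and $H$ for the values of $\lambda$ at $w=0$ and $w=P$. By \eqref{eq:omega},
\begin{equation}\label{eq:ombound}
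 L/\lambda\le\omega\le1,\qquad a\le A\le\bar a .
\end{equation}

\begin{lemma}\label{lem:back}
Let $\rho$ be a smooth solution of \eqref{eq:hodo}. Let $W(\tau,\cdot)$ be the inverse of $w\mapsto\ee^{\rho(\tau,w)}$, extended by $P$ for $\lambda\ge H$. Put $\X=N-W$ on $[L,H]$, $d=\int_0^P\ee^{-\rho}\dd w$, and
\begin{equation}\label{eq:Qdef}
 Q(\tau,\lambda)=\gamma\int_0^\infty\ee^{-\gamma s}W(\tau,\lambda\ee^s)\dd s .
\end{equation}
Then, for $L\le\lambda\le H$, we have $\X_\zeta=N$, equation \eqref{eq:X} holds, and
\begin{gather}
 d\lambda-P\le\X\le N\le d\lambda,\qquad L\le P/d\le H,\label{eq:affine}\\
 d'=1-Kd+\frac{1-\gamma}{H}\Bigl(\frac m\gamma-\frac{\nu P^2}{dH}\Bigr),\label{eq:d}\\
 Q_\zeta=\gamma(Q-W),\qquad Q_\tau=1-\delta Q-\gamma U+\bigl(b+(\gamma-1)\bar a\bigr)Q_\zeta-2\gamma\nu\omega W .\label{eq:Q}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating $\X=\lambda\int_0^W\ee^{-\rho}\dd w-W$ gives
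\begin{equation}\label{eq:Xder}
 \X_\lambda=\int_0^W\ee^{-\rho}\dd w,\qquad \X_\tau=-\lambda\int_0^W\ee^{-\rho}\rho_\tau\dd w .
\end{equation}
Hence $\X_\zeta=N$. Since $W_\tau=-\rho_\tau/\rho_w$, the equation in \eqref{eq:hodo} is \eqref{eq:W}. The residual of \eqref{eq:X} is therefore annihilated by $\partial_\zeta-1$. It vanishes at $L$, where $N=W=\X_\tau=0$ and $U=1-L$, so it vanishes everywhere.

The function $\X$ is nonnegative and convex in $\lambda$, and its tangent at $H$ is $d\lambda-P$. This gives \eqref{eq:affine} and $\X_\tau(\tau,H)=d'H-P'$. Inserting the latter and the upper boundary condition in \eqref{eq:X} gives \eqref{eq:d}.

The first identity in \eqref{eq:Q} is immediate. The residual of the second is annihilated by $\partial_\zeta-\gamma$ (Appendix~\ref{app}). At $H$ we have $Q=P$, $Q_\zeta=0$ and $Q_\tau=P'$, so this residual vanishes there by the upper boundary condition.
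\end{proof}

Let $\Cp{j+\alpha}$ denote the parabolic H\"older spaces. We use three standard facts about linear uniformly parabolic equations \citep[Chapters IV, V and VII]{Lie}.
\begin{itemize}[leftmargin=*]
\item \emph{Schauder theory.} If the coefficients and the source are in $\Cp{j-1+\alpha}$ and the Neumann data are in $\Cp{j+\alpha}$, $j\ge1$, then solutions satisfy local $\Cp{j+1+\alpha}$ estimates up to the lateral boundary. For $j=1$ and compatible $C^{2+\alpha}$ initial data, the problem has a unique $\Cp{2+\alpha}$ solution, with the corresponding global estimate.
\item \emph{The Krylov--Safonov estimate.} If the coefficients and the source are bounded, then bounded solutions satisfy local H\"older estimates, up to any part of the lateral boundary on which their values are H\"older continuous.
\item \emph{The maximum principle} holds for bounded strong subsolutions on a half-line when the coefficients are bounded.
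\end{itemize}

\begin{lemma}\label{lem:reg}
\textup{(a)} For a smooth initial datum with $\rho_w>0$ that satisfies both boundary conditions, \eqref{eq:hodo} has a $\Cp{2+\alpha}$ solution for a short time. Every such solution is smooth after the initial time.

\textup{(b)} Let a smooth solution satisfy $|\rho|+|\log U|\le M$ for $\tau_1\le\tau\le\tau_2$ and either $0\le w\le w_1$, where $w_1<\min P$, or $0\le w\le P(\tau)$. Then each derivative of $\rho$ is bounded away from $\tau=\tau_1$ and, in the first case, from $w=w_1$. The bounds depend on the solution only through $M$. In the first case they do not depend on $P$. In the second they depend on bounds for $P$, $1/P$ and the derivatives of $P$.
\end{lemma}

\begin{proof}
When the upper side is involved we use the variable $w/P(\tau)$. This adds a first order term and leaves the last formula in \eqref{eq:omega} unchanged. That formula shows that $\rho\mapsto\omega$ is locally Lipschitz in every $\Cp{j+\alpha}$, and that $\omega$ on $[0,w_1]$ depends only on $\rho$ on $[0,w_1]$. The equation reads
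\[
 \rho_\tau-\frac{A}{\rho_w^2}\rho_{ww}=-\frac{A_w}{\rho_w}+(2+\gamma)A-b_1-f\rho_w ,
\]
and the boundary conditions give $\rho_w$ as a smooth function of $(\tau,\rho,\omega)$. So if $\rho\in\Cp{j+\alpha}$, the coefficient and the right side are in $\Cp{j-1+\alpha}$ and the Neumann data are in $\Cp{j+\alpha}$. Schauder theory then gains one derivative, and this can be repeated.

For (a), evaluate these data at a function that has the given initial value and is close to it in $\Cp{1+\alpha}$, and solve the linear problem. The resulting map is bounded and Lipschitz into $\Cp{2+\alpha}$. On functions with zero initial value, the norm of the embedding $\Cp{2+\alpha}\subset\Cp{1+\alpha}$ tends to zero with the length of the time interval. The map is therefore a contraction for short times.

For (b) it remains to bound $\rho$ in $\Cp{1+\alpha}$. The function $\rho$ is Lipschitz in $w$, and $U$ and $\rho_\tau+U_w$ are bounded. Averaging over $w$-intervals of length $|\tau-\tau'|^{1/2}$ shows that $\rho$ is $\frac12$-H\"older in $\tau$. Hence $\omega$ and the boundary values of $U$ are H\"older continuous. In the variables $(\tau,w)$, identity \eqref{eq:LU} becomes (Appendix~\ref{app})
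\begin{equation}\label{eq:Uw}
 U_\tau=\frac{U^2}{A}U_{ww}-\Bigl(f+2\nu\omega(1-\omega)\frac UA\Bigr)U_w+F_0U+\LL U ,
\end{equation}
where $\LL U$ stands for the right side of \eqref{eq:LU}. The last two terms are bounded, because $(1-\omega)/N\le\log(\lambda/L)/w\le\sup\rho_w$ by \eqref{eq:ombound}. The Krylov--Safonov estimate bounds $U$, and hence $\rho_w=A/U$, in some $\Cp{\alpha}$. The same averaging now shows that $\rho$ is $\frac{1+\alpha}2$-H\"older in $\tau$.
\end{proof}

\subsection{Uniform estimates}
The original problem corresponds to the price $P_0=\min\{\varphi,p\}$, for which $m=0$ in the window and $m=m_*:=1-\delta p$ before it. We approximate it by prices with $m>0$. For small $\varepsilon>0$ let $P(0)=\varepsilon$ and
\[
 \rho(0,w)=\log L_\varepsilon+k_\varepsilon\frac w\varepsilon+\frac{w^2}{\varepsilon^2},\qquad
 L_\varepsilon=K\varepsilon\int_0^1\ee^{-s^2}\dd s,\qquad k_\varepsilon=\frac{a\varepsilon}{1-L_\varepsilon}.
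\]
This datum satisfies the lower boundary condition, and $d(0)\to1/K$ as $\varepsilon\to0$. Define $m(0)$ by the upper boundary condition, so that $0<m(0)\le C\varepsilon$. Let $m$ be smooth and nondecreasing, equal to $m(0)$ for $\tau\le\tau_p$ and to $m_*$ for $\tau\ge\tau_p+\varepsilon$. Let $P$ solve $P'=1-\delta P-m$.

In this subsection $c$ and $C$ are positive constants that depend only on $T$ and the model parameters. On $[0,T]$,
\begin{equation}\label{eq:P}
 |P-P_0|\le C\varepsilon,\qquad c(\tau+\varepsilon)\le P\le C(\tau+\varepsilon),\qquad 0<m\le CP,\qquad |P'|\le C .
\end{equation}

\begin{proposition}\label{prop:est}
For all small $\varepsilon$ this problem has a solution on $[0,T]$. It satisfies $c\le d\le C$, $|d'|\le C$ and, for $L\le\lambda\le H$,
\begin{equation}\label{eq:est}
 c\tau\le L\le1-c,\qquad \lambda\Bigl(P-W+c\int_0^\tau m\Bigr)\le C,\qquad \frac{c\tau^3}{\lambda}\le U\le1+C\lambda .
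\end{equation}
\end{proposition}

\begin{proof}
We prove the bounds on any interval of existence. Note that $F_1\le C$ and $F_0\ge-C$, because $W_\zeta>0$.

\emph{Step 1: the slope $d$.} Since $dH\ge P$ and $m\le CP$, \eqref{eq:d} gives $|d'-1|\le Cd$. The bounds on $d$ and $d'$ follow. By \eqref{eq:affine}, $N\le C\lambda$ and $L\le C(\tau+\varepsilon)$.

\emph{Step 2: the time derivative.} By \eqref{eq:Xder}, $\Psi=\X_\tau/N$ is a weighted mean of $-\rho_\tau$. It is continuous down to $\tau=0$, smooth up to both boundaries for $\tau>0$, and equal to $-L'/L$ at $L$. If $\Theta$ has this regularity, then $\LL N=\lambda$ gives
\[
 \LL(N\Theta)=N(\Theta_\tau-A\Theta_{\zeta\zeta})-(NF_1+2AN_\zeta)\Theta_\zeta+\lambda\Theta .
\]
At $\lambda=L$ the right side reduces to $-2U\Theta_\zeta+L\Theta$. It is thus negative at a negative minimum of $\Theta$, whether the minimum is interior or lies on $\lambda=L$. Consequently $\Theta\ge0$ whenever $\LL(N\Theta)\ge0$ and $\Theta\ge0$ on $\{\tau=0\}\cup\{\lambda=H\}$.

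On $\lambda=H$ we have $N=dH\ge P$ and $0<U\le CP$, so \eqref{eq:X} gives $-C/\tau\le\Psi\le C$. At $\tau=0$, write $s=w/\varepsilon$. Then $U=A\varepsilon/(k_\varepsilon+2s)$ and $1-\omega\le s(k_\varepsilon+s)$. Hence $U\le1-L_\varepsilon+Cw$, while $\lambda\le L_\varepsilon+Cw$. Since $w\le N$, \eqref{eq:X} gives $\Psi\le C$ there too.

Apply the minimum principle to $\Theta=C-\Psi$, for which $\LL(N\Theta)=C\lambda$, and to $\Theta=\tau\Psi+\omega+C$, for which \eqref{eq:three} gives $\LL(N\Theta)=\X_\tau+1+C\lambda$. The latter is nonnegative for large $C$, by \eqref{eq:X} and $U>0$. We obtain $-C/\tau\le\Psi\le C$ everywhere, and so
\begin{equation}\label{eq:cone}
 |L'|/L\le C/\tau,\qquad 1-\lambda-CN/\tau\le U\le1+C\lambda .
\end{equation}

\emph{Step 3: the bound $L\le1-c$.} Put $y=\log(\lambda/L)$. We claim that $W/y>\kappa\tau^2(1-y)$ for a small $\kappa>0$, where $W/y$ means $W_\zeta$ at $y=0$. This holds at $\tau=0$. A first contact cannot occur at $H$, where $W=P\ge c\tau$. At any other first contact, $\underline W=\kappa\tau^2y(1-y)$ satisfies
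\[
 W=\underline W,\qquad W_\zeta=\kappa\tau^2(1-2y),\qquad W_{\zeta\zeta}\ge-2\kappa\tau^2,\qquad W_\tau\le\underline W_\tau\le C\kappa\tau .
\]
This includes the case $y=0$, since $W-\underline W$ vanishes along $\lambda=L$. Now $W_\zeta>0$ forces $y<\frac12$. Using $1-\omega\le y$ and $N\ge W$ we get $(1-\omega)^2W_\zeta^2/N\le\kappa\tau^2$; at $y=0$ this quantity extends by zero. Therefore $1=\LL W\le C\kappa\tau$, which is false for small $\kappa$.

At $y=0$ the claim gives $1-L\ge a\kappa\tau^2$. Together with $L\le C(\tau+\varepsilon)$, it gives $1-L\ge2c_1$ for some $c_1>0$.

\emph{Step 4: the layer at $L$.} Let $c_0$ be small. Consider the maximal interval starting at $L$ on which $\lambda\le(1+c_1)L$ and $N\le c_0\tau$. On it \eqref{eq:cone} gives $U\ge c_1/2$. Hence $c_0\tau\ge W\ge c_1y/(2\bar a)$, and $y<\log(1+c_1)$. The interval does not reach $H$, where $N\ge P>c_0\tau$. So it ends where $N=c_0\tau$. At that point $c_0\tau\le d\lambda\le2dL$ and $\omega\ge\frac12$. As $N$ and $W$ increase with $\lambda$,
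\begin{equation}\label{eq:layer}
 L\ge c\tau,\qquad U\ge c\ \text{ where }N\le c_0\tau,\qquad W\ge c\tau\ \text{ where }N\ge c_0\tau .
\end{equation}

\emph{Step 5: the tail.} Let $G=c_2\int_0^\tau m$ and $E=M\ee^{M\tau}/\lambda$. Since $m$ is nondecreasing, $G\le c_2Tm$, and $G'+\delta G\le m$ for small $c_2$. We claim that $W>P+G-E$ for large $M$. This holds where $\lambda\le1$, in particular at $\tau=0$ and at $L$.

At a first contact $E\le C$. Thus $\lambda\ge M/C$, and $N\ge c\lambda$ by \eqref{eq:affine}. If the contact is interior, then $W_\zeta=E$, $W_{\zeta\zeta}\ge-E$ and $W_\tau\le P'+G'-ME$. Since $\omega W\le C/\lambda\le CE$,
\[
 1=\LL W\le P'+G'+\delta(P+G)-(M-C)E\le1-(M-C)E,
\]
which is false for large $M$. If the contact is at $H$, then $E=G$ and $W_\zeta\le G$. Hence $m/\gamma=U+2\nu\omega P\le CG\le Cc_2Tm$, which is false for small $c_2$. The claim follows, and with it the second bound in \eqref{eq:est}.

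\emph{Step 6: strict monotonicity of $W$.} We claim that $\lambda U>\kappa\tau^3$ for a small $\kappa>0$. This holds at $\tau=0$. By \eqref{eq:layer}, a first contact can occur only where $N>c_0\tau$. There $\omega W\ge c\tau^2/\lambda$. By \eqref{eq:elem}, $AN\omega_\zeta^2\ge a\omega W-U$, so \eqref{eq:LU} gives
\[
 U_\tau\ge AU_{\zeta\zeta}+F_1U_\zeta-\frac{C}{\tau}U+\frac{c\tau^2}{\lambda}.
\]
At an interior contact, $U_\zeta=-U$, $U_{\zeta\zeta}\ge U$ and $U_\tau\le3U/\tau$. Since $F_1\le C$, we get $c\tau^2\le C\kappa\tau^2$, which is false for small $\kappa$.

Suppose the contact is at $H$. Then $U_\zeta<0$, and the derivative of $HU$ along the boundary is at most $3\kappa\tau^2$. Differentiate $W(\tau,H)=P$, and use \eqref{eq:W} and $m=\gamma U+2\gamma\nu\omega P$:
\[
 W_\zeta\frac{H'}H=2\nu\omega P+2U-U_\zeta-b_1W_\zeta .
\]
As $\omega=P/(dH)$ and $P\ge c\tau$, for small $\kappa$ this gives
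\[
 \frac{H'}H\ge\frac{2\nu aP^2}{d\,HU}-b_1\ge\frac{cP^2}{\kappa\tau^3}.
\]
The upper boundary condition reads
\begin{equation}\label{eq:HU}
 HU=\frac{mH}{\gamma}-\frac{2\nu P^2}{d}.
\end{equation}
In particular $mH\ge cP^2$. Since $m'\ge0$,
\[
 (HU)'\ge\frac{mH}{\gamma}\,\frac{H'}H-CP\ge\Bigl(\frac c\kappa-C\Bigr)P .
\]
For small $\kappa$ this exceeds $3\kappa\tau^2$. The claim, and hence \eqref{eq:est}, is proved.

\emph{Step 7: continuation.} For fixed $\varepsilon$, \eqref{eq:est} bounds $|\rho|+|\log U|$ on $0\le w\le P$, away from $\tau=0$. By Lemma~\ref{lem:reg}(b), a solution on $[0,\tau^*)$ with $\tau^*\le T$ extends smoothly to $\tau^*$, with $0<\rho_w<\infty$. Part (a) then continues it.
\end{proof}

\subsection{Convergence and reconstruction}

\begin{proposition}\label{prop:limit}
There are smooth functions $L:(0,\infty)\to(0,1)$ and $H>L$ on $(\tau_p,\infty)$, with $H\to\infty$ as $\tau\downarrow\tau_p$, and a locally Lipschitz $d>0$ on $[0,\infty)$, with the following properties. Put $H=\infty$ for $\tau\le\tau_p$ and
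\[
 \Nr=\{(\tau,\lambda)\in(0,\infty)^2:\ L(\tau)\le\lambda\le H(\tau)\}.
\]
There are $\X,Q\in C^\infty(\Nr)$ that satisfy \eqref{eq:X}, \eqref{eq:ombound}, \eqref{eq:affine} and \eqref{eq:Q} with $P=P_0$, and:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $U>0$ on $\Nr$. At $L$ we have $\X=N=0$ and $U=1-L$. For $\lambda<H$ we have $W\le Q<P_0$.
\item For $\tau\le\tau_p$ we have $d=1/K$ and $0<\varphi-W\le C/\lambda$, with $C$ uniform for bounded $\tau$.
\item For $\tau>\tau_p$ we have $W=Q=p$ and $\X=dH-p$ at $H$. There $d$ is smooth, and \eqref{eq:d} and \eqref{eq:HU} hold with $P=p$ and $m=m_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Index the solutions of Proposition~\ref{prop:est} by $\varepsilon$. The bounds \eqref{eq:est} control $|\rho_\varepsilon|+|\log U_\varepsilon|$ on compact subsets of $\{\tau>0,\ 0\le w<P_0(\tau)\}$. For $\tau$ in a compact subset of $(\tau_p,\infty)$ they do so up to $w=P_\varepsilon$, and there $P_\varepsilon\to p$ smoothly.

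By Lemma~\ref{lem:reg}(b) and a diagonal argument, in which also $T\to\infty$, a sequence $\rho_\varepsilon$ converges smoothly on these sets. Along it $d_\varepsilon\to d$ locally uniformly. The limit $\rho$ satisfies the equation and the lower boundary condition, and the upper one for $\tau>\tau_p$. It is smooth across $\tau=\tau_p$ for $w<p$, because the first case of Lemma~\ref{lem:reg}(b) does not involve $P$. Its boundary values define $L$ and $H$.

Let $0<\tau\le\tau_p$. By \eqref{eq:HU}, $H_\varepsilon\ge cP_\varepsilon^2/m_\varepsilon\to\infty$. Bounded convergence in \eqref{eq:d} gives $d'=1-Kd$, so $d=1/K$. The lower bound on $U$ means $-\partial_w\ee^{-\rho_\varepsilon}\le C\tau^{-3}$. Integrating from $w$ to $P_\varepsilon$ and passing to the limit gives
\[
 \ee^{-\rho(\tau,w)}\le C\tau^{-3}\bigl(\varphi(\tau)-w\bigr).
\]
Hence $\ee^{\rho(\tau,\cdot)}$ maps $[0,\varphi(\tau))$ onto $[L(\tau),\infty)$. For $\tau>\tau_p$ and $w<p$ we have $H(\tau)\ge\ee^{\rho(\tau,w)}$. Letting $\tau\downarrow\tau_p$ and then $w\uparrow p$ shows that $H\to\infty$.

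Define $W$, $\X$ and $Q$ from $\rho$ as in Lemma~\ref{lem:back}. Then $W$ and $\X$ are smooth on $\Nr$, and are the smooth limits of $W_\varepsilon$ and $\X_\varepsilon$ in its interior. By dominated convergence, $Q$ is continuous and $Q_\varepsilon\to Q$. The identities \eqref{eq:Q} pass to the limit in integrated form. They express both first derivatives of $Q$ through $Q$ and smooth functions, so $Q\in C^\infty(\Nr)$. The inequalities for $Q$ follow from \eqref{eq:Qdef} and $W_\zeta>0$. The other statements follow by passing to the limit in Lemma~\ref{lem:back} and \eqref{eq:est}.
\end{proof}

For $\lambda\ge H$ put $\X=d\lambda-p$ and $W=Q=p$. The extended $\X$ and $Q$ are $C^1$ in $(\tau,\lambda)$, because their values and $\lambda$-derivatives match along the smooth curve $H$. The map $\X(\tau,\cdot)$ is an increasing convex bijection from $[L,\infty)$ onto $[0,\infty)$. Define
\begin{equation}\label{eq:v}
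 \tilde v(\tau,z)=\frac{\lambda^{-\gamma}\bigl(z+Q(\tau,\lambda)\bigr)}{1-\gamma},\qquad z=\X(\tau,\lambda),\qquad \zb=dH-p .
\end{equation}

\begin{proposition}\label{prop:v}
The function $\tilde v$ has properties \textup{(i)--(iv)} of Theorem~\ref{thm:main}, and $Q=(1-\gamma)\tilde v/\tilde v_z-z$.
\end{proposition}

\begin{proof}
From $Q_\zeta=\gamma(Q-W)$ we obtain
\[
 \tilde v_z=\lambda^{-\gamma},\qquad \tilde v_{zz}=-\frac{\gamma\lambda^{-\gamma}}{N},\qquad \tilde v_\tau=\lambda^{-\gamma}\frac{Q_\tau+\gamma\X_\tau}{1-\gamma}.
\]
These are continuous for $z>0$. This gives the formula for $Q$, the regularity in (ii), and, with Proposition~\ref{prop:limit}, properties (i) and (iv).

The second entry in \eqref{eq:HJB} equals $\lambda^{-\gamma}(Q-p)\le0$. For the first, substitution gives
\[
 \lambda^\gamma\mathcal H\tilde v=1-\delta Q-\gamma\bar a(Q-W)-\gamma\nu\omega W+\frac{\gamma\lambda-\gamma K(z+Q)-Q_\tau-\gamma\X_\tau}{1-\gamma}.
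\]
This vanishes on $\Nr$ by \eqref{eq:X} and \eqref{eq:Q}. For $\lambda\ge H$, put $q=\gamma\nu p^2/(dH)$. By \eqref{eq:d} the expression equals $(1-\lambda/H)\bigl(m_*-q(1+H/\lambda)\bigr)$. It is nonpositive, because $2q<m_*$ by \eqref{eq:HU}. This proves (ii).

With $y=\log(\lambda/L)$, the function $\X/y^2$ is smooth and positive on $\Nr$ and equals $(1-L)/(2a)$ at $y=0$. Hence $y$ is a smooth function of $(\tau,\sqrt z)$, and $N=\sqrt{2(1-L)z/a}+O(z)$. This proves (iii).
\end{proof}

\subsection{The blow-up of the purchase boundary}

\begin{proposition}\label{prop:pole}
If $\delta p<1$, the functions $Q$ and $\zb$ constructed above satisfy the conclusions of Theorem~\ref{thm:pole}.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:floor} follows from \eqref{eq:HU}, $U>0$ and $dH=\zb+p$. For the rest, use $-\gamma U=A(Q_{\zeta\zeta}-\gamma Q_\zeta)$ to write \eqref{eq:Q} as
\begin{equation}\label{eq:DQ}
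 (\DD+\delta)Q=1-\gamma\eta^2\omega W,\qquad \DD=\partial_\tau-A\partial_{\zeta\zeta}-b_Q\partial_\zeta,\qquad b_Q=b-\bar a+\gamma(\bar a-A).
\end{equation}
We work on $\lambda\ge\lambda_1$, with $\lambda_1>1$ large and fixed, and $\tau\le\tau_p+1$. There $\omega=O(1/\lambda)$, so $A=\bar a+O(1/\lambda)$ and $b_Q=b-\bar a+O(1/\lambda)$.

\emph{Step 1: the window.} For $\tau\le\tau_p$ we have $W=\varphi+O(1/\lambda)$ and $N=\lambda/K+O(1)$. Hence
\[
 (\DD+\delta)(\varphi-Q)=\gamma\eta^2K\varphi^2/\lambda+O(\lambda^{-2}).
\]
The function $K\chi/\lambda$ satisfies the same relation, because $k=2\bar a-b-\delta$. Both functions are bounded and tend to zero uniformly as $\tau\downarrow0$. Comparing their difference with $\pm M\ee^{M\tau}\lambda^{-2}$, $M$ large, gives
\begin{equation}\label{eq:Qexp}
 Q=\varphi-K\chi/\lambda+O(\lambda^{-2})\qquad(\tau\le\tau_p).
\end{equation}
Since $z=\lambda/K+O(1)$, this is the stated expansion.

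\emph{Step 2: a lower barrier.} For $h=\tau-\tau_p\in[0,1]$ put
\[
 \Phi=\ee^{\delta h}(p-Q),\qquad n(h)=m_*\int_0^h\ee^{\delta s}\dd s,\qquad J=K\chi(\tau_p)>0 .
\]
The function $\Phi$ is bounded and $C^1$, with $\Phi_{\zeta\zeta}$ locally bounded. It is positive for $\lambda<H$ and zero for $\lambda\ge H$. By \eqref{eq:DQ},
\[
 \DD\Phi\ge-n'\ \text{ a.e.},\qquad \DD\Phi\le S:=-n'+C_0/\lambda\ \text{ on }\{\Phi>0\}.
\]
Enlarge $\lambda_1$ so that $S\le-c_3<0$. Let
\[
 g_\pm=\frac{J\ee^{\pm Mh}}{\lambda}\pm\frac{M_1\ee^{Mh}}{\lambda^2}-n(h).
\]
For large $M$ we have $\DD g_-\le-n'$ and $\DD g_+\ge S$. For large $M_1$ we have $g_-\le\Phi\le g_+$ on $\{h=0\}\cup\{\lambda=\lambda_1\}$, by \eqref{eq:Qexp}. The maximum principle gives $\Phi\ge g_-$.

\emph{Step 3: an upper barrier.} The positive part of $g_+$ has a convex kink, which we round off. Fix a small $h_1>0$ and work on $0\le h\le h_1$. Define $\psi\in C^{1,1}$ by $\psi=0$ on $(-\infty,0]$ and
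\[
 1-\psi'(y)=\exp\Bigl(-c_4\int_0^y\frac{\mathrm ds}{s^2+h_1^2}\Bigr)\qquad(y\ge0).
\]
Splitting $\int_0^y(1-\psi')$ at $h_1$ gives $y-\psi(y)\le2h_1^2/c_4+y\ee^{-c_4/(2h_1)}$ for $y\ge0$.

Put $g=g_++3h_1^2/c_4$. As $g$ is bounded, $\psi(g)\ge g_+$ for small $h_1$. Where $g\ge0$ we have $|g_\zeta|\le2(g+n(h_1))$. Hence $Ag_\zeta^2\le C_1(g^2+h_1^2)$, with $C_1$ independent of $c_4$ and $h_1$. Choose $c_4=c_3/C_1$. Then, almost everywhere,
\[
 \DD\psi(g)=\psi'\DD g-A\psi''g_\zeta^2\ge\psi'S-c_3(1-\psi')\ge S .
\]
On $\{\Phi>\psi(g)\}$ we have $\Phi>0$, and hence $\DD(\Phi-\psi(g))\le0$. The maximum principle gives $\Phi\le\psi(g)$.

At $h=h_1$ we conclude that $\lambda<H$ where $g_->0$, and $\lambda\ge H$ where $g\le0$. For $\lambda$ comparable to $1/h_1$, both $g_-$ and $g$ equal $J/\lambda-m_*h_1+O(h_1^2)$. Therefore $H=J/(m_*h_1)+O(1)$. Since $d=1/K+O(h_1)$ and $\zb=dH-p$, this is \eqref{eq:pole}.
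\end{proof}

\section{Optimal strategy}\label{sec:ver}

We follow the scheme of \citet{HJ}. The new point is that the shadow price of wealth loads on $B^\perp$, with a coefficient determined by $\omega$.

\subsection{The candidate strategy}
Fix $(t,x,\xi)$. If $x/\xi>\zb(T-t)$, buy $(x-\zb\xi)/(p+\zb)$ units at once. Let $(X^*_t,\Xi^*_t)$ be the position after this possible purchase, and let $\zeta_t$ solve $\X(T-t,\ee^{\zeta_t})=X^*_t/\Xi^*_t$. Below, all functions are evaluated at $(T-s,\ee^{\zeta_s})$. Consider
\begin{equation}\label{eq:sde}
 \mathrm d\zeta_s=\Bigl[b-a+\frac{(\theta-\sigma_I)\vartheta}{\gamma}+\nu(1+\gamma\omega^2)\Bigr]\mathrm ds+\frac\vartheta\gamma\dd B_s-\eta(1-\omega)\dd B^\perp_s+\mathrm d\Gamma^L_s-\mathrm d\Gamma^H_s ,
\end{equation}
where $L\le\ee^\zeta\le H$. The continuous nondecreasing processes $\Gamma^L$ and $\Gamma^H$ start at zero and grow only on the respective boundaries. Let $\mathcal E$ be the income process with $\mathcal E_t=1$ and no purchases. Put
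\[
 \Xi^*=\Xi^*_t\,\mathcal E\ee^{\Gamma^H},\qquad \mathrm dI^*=\Xi^*\mathrm d\Gamma^H\ \text{ on }(t,T],\qquad c^*=\Xi^*\ee^\zeta,\qquad X^*=\Xi^*\X,
\]
and define $\pi^*$ by \eqref{eq:policy}. Adding $\mathrm d\log\Xi^*$ to \eqref{eq:sde} gives
\begin{equation}\label{eq:logc}
 \mathrm d\log c^*=\Bigl[\frac{r-\beta}{\gamma}+\frac{\theta^2}{2\gamma}+\gamma\nu\omega^2\Bigr]\mathrm ds+\frac\theta\gamma\dd B+\eta\omega\dd B^\perp+\mathrm d\Gamma^L .
\end{equation}

\begin{lemma}\label{lem:adm}
Equation \eqref{eq:sde} has a unique strong solution on $[t,T]$. The strategy $(c^*,\pi^*,I^*)$ is admissible with wealth $X^*$, and $X^*_T=c^*_T/K$. The suprema of $X^*+p\Xi^*$, $c^*$ and $1/c^*$ have finite moments of all orders.
\end{lemma}

\begin{proof}
The coefficients are bounded and locally Lipschitz on $\Nr$. The Skorokhod map for an interval with continuous, separated, time dependent ends is Lipschitz in the supremum norm, by the explicit formula of \citet{BKR}. Picard iteration therefore gives a unique local solution.

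Upward pushing occurs only where $\zeta<0$, and downward pushing only where $\zeta\ge\log(p/\max d)$. So $|\zeta|$ is bounded by a constant plus the oscillation of the unreflected part of \eqref{eq:sde}, and each path stays bounded. Since $H\to\infty$ as $\tau\downarrow\tau_p$ and $L\to0$ as $\tau\downarrow0$, the path avoids $H$ near $T-\tau_p$ and $L$ near $T$. The solution thus extends to $[t,T]$.

Apply It\^o's formula to $\Xi^*\X$ and divide by $\Xi^*$. The coefficient of $\mathrm dB^\perp$ is $\eta\X-\eta(1-\omega)N=0$. That of $\mathrm dB$ is $\sigma_I\X+\vartheta N/\gamma=\sigma\pi^*/\Xi^*$. By \eqref{eq:X}, the drift is
\[
 -\X_\tau+U+\bigl(b+\nu(1+\gamma)\omega^2+\theta\vartheta/\gamma\bigr)N+\mu_I\X=r\X+\theta\sigma\pi^*/\Xi^*-\lambda+1 .
\]
The singular part is $N\dd\Gamma^L-W\dd\Gamma^H=-p\dd\Gamma^H$. Hence $X^*\ge0$ solves \eqref{eq:wealth}. The terminal identity follows from $|\X-\lambda/K|\le\varphi$ in the window.

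Let $\Sigma=X^*+p\Xi^*$. By \eqref{eq:affine} and $0\le W\le p$, the ratios of $c^*$, $|\pi^*|$, $X^*$ and $\Xi^*$ to $\Sigma$ are bounded. Purchases do not move $\Sigma$, so it is a stochastic exponential with bounded coefficients. This gives the moments of $\Sigma$ and $c^*$. Those of $1/c^*$ follow by dropping $\Gamma^L$ in \eqref{eq:logc}.
\end{proof}

\subsection{Shadow prices}
Put $Y_s=\ee^{-\beta(s-t)}(c^*_s)^{-\gamma}$ and $Z=YQ$. Then $0\le Z\le pY$. Since $Q\le\varphi$, the process $Z$ extends continuously by $Z_T=0$.

\begin{lemma}\label{lem:prices}
We have $\mathrm dY=-Y(r\dd s+\theta\dd B+\gamma\eta\omega\dd B^\perp+\gamma\dd\Gamma^L)$, and $Z\mathcal E+\int_t^\cdot Y\mathcal E\dd s$ is a local martingale.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:logc}. The drift of $Y\mathcal EQ$, divided by $Y\mathcal E$, is
\[
 -Q_\tau+AQ_{\zeta\zeta}+(b_Q+\eta^2\omega)Q_\zeta-(\delta+\gamma\eta^2\omega)Q=-(\DD+\delta)Q-\gamma\eta^2\omega W=-1,
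\]
by \eqref{eq:DQ}. The singular part is $(Q_\zeta-\gamma Q)\dd\Gamma^L-Q_\zeta\dd\Gamma^H$. It vanishes because $W=0$ at $L$ and $Q=W$ at $H$.
\end{proof}

\subsection{Verification}
\begin{theorem}\label{thm:ver}
The candidate is the unique optimal strategy, and $v=\tilde v$.
\end{theorem}

\begin{proof}
For an admissible strategy put $\mathcal M=YX+Z\Xi+\int_t^\cdot Yc\dd s$, with $\mathcal M_{t-}=Y_tx+Z_t\xi$. Since $\mathrm d(\Xi/\mathcal E)=\mathrm dI/\mathcal E$, Lemma~\ref{lem:prices} gives
\begin{equation}\label{eq:M}
 \mathrm d\mathcal M=-(pY-Z)\dd I-\gamma YX\dd\Gamma^L+\mathrm d(\text{local martingale}).
\end{equation}
As $\mathcal M\ge0$, it is a supermartingale. Hence
\[
 \E\Bigl[\int_t^TYc\dd s+Y_TX_T\Bigr]\le Y_tx+Z_t\xi .
\]
For the candidate, both singular terms in \eqref{eq:M} vanish, and its process $\mathcal M^*$ has an integrable supremum by Lemma~\ref{lem:adm}. So equality holds for the candidate.

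Concavity and $R'(X^*_T)=u'(c^*_T)$ give
\[
 \ee^{-\beta(s-t)}\bigl(u(c)-u(c^*)\bigr)\le Y(c-c^*),\qquad \ee^{-\beta(T-t)}\bigl(R(X_T)-R(X^*_T)\bigr)\le Y_T(X_T-X^*_T).
\]
Integrating and taking expectations proves optimality. The optimal objective is $(Y_tx+Z_t\xi)/(1-\gamma)$. An initial purchase changes neither $Q=p$ nor $\xi\lambda=(x+p\xi)/d$, so in all cases this equals $\xi^{1-\gamma}\tilde v(T-t,x/\xi)$.

Now let $(c,\pi,I)$ be any optimal strategy. Strict concavity gives $c=c^*$ almost everywhere and $X_T=X^*_T$. Thus $\mathcal M_T=\mathcal M^*_T$, so $\mathcal M$ has constant expectation, is a martingale, and equals $\mathcal M^*$. By \eqref{eq:M}, $\mathrm dI$ is carried by $\{Q=p\}$. With $D=\Xi-\Xi^*$ we also have $X-X^*=-QD$. The left side has zero covariation with $B^\perp$, so
\[
 \eta D\bigl(Q-(1-\omega)Q_\zeta\bigr)=0\qquad\text{for almost every }s .
\]
Let $O$ be the relatively open set of times in $[t,T)$ at which $Q>(1-\omega)Q_\zeta$. By right-continuity, $D=0$ on $O$. Since also $D_{t-}=0$, the measure $\mathrm d(D/\mathcal E)=(\mathrm dI-\mathrm dI^*)/\mathcal E$ vanishes on $O$. But this measure is carried by $\{Q=p\}$, which lies in $O$ because $Q_\zeta=0$ there. Therefore $I=I^*$, and then $X=X^*$ and $\pi=\pi^*$ almost everywhere.
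\end{proof}

\subsection{Proofs of the main results}
Theorem~\ref{thm:ver} identifies $\tilde v$ with $v$, and hence the constructed $Q$ with $V_\xi/V_x$. Theorem~\ref{thm:main} now follows from Propositions~\ref{prop:limit} and~\ref{prop:v}, and Theorem~\ref{thm:pole} from Proposition~\ref{prop:pole}. Theorem~\ref{thm:optimal} follows from Lemma~\ref{lem:adm} and Theorem~\ref{thm:ver}. \qed

\section{Implications}\label{sec:imp}

The expansion of $Q$ explains both the invariance of the window and the pole. A wealthy worker discounts a unit of income by the risk premium $\chi/z$. The premium vanishes as $z\to\infty$, so the last purchase date is set by $\varphi$ alone. Shortly before that date, a purchase gains about $(1-\delta p)(\tau-\tau_p)$ per unit, and \eqref{eq:pole} equates this gain with the premium. With riskless income the only discount comes from the chance of reaching zero wealth, which has a Gaussian tail in $\log z$.

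The role of risk aversion also changes. In the computations of \citet{HJ} the threshold falls with $\gamma$. For $r=0.02$, $p=12.5$ and $\gamma=5$ they report $\zb(40)=0.76$ years of income. With the same parameters, $\mu_I=\sigma_I=0$ and $\eta=0.15$, inequality \eqref{eq:floor} gives $\zb>10.9$ at every horizon. For any fixed $\eta>0$ the threshold tends to infinity with $\gamma$, uniformly in $\tau$.

Finally, \eqref{eq:logc} identifies $\omega=W/(z+W)$ as the fraction of an uninsurable income shock that passes into consumption. It equals one at zero wealth and $p/(\zb+p)$ when income is bought.

\section{Concluding remarks}\label{sec:end}

The structure that \citet{HJ} found for riskless income persists under unspanned risk, although the dual equation is no longer linear. The exact window and the smoothness of the boundaries are retained, while the slow blow-up of the threshold is replaced by a pole.

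Our proof uses $\eta>0$ to keep the Euler derivative strictly increasing, and $\theta\ne\gamma\sigma_I$ to keep the equation parabolic at zero wealth. We have not treated logarithmic utility or the limit of long horizons, and we have no counterpart of the Gaussian integral equations of the linear case. Jumps in income would add a different kind of nonlocal term, and we do not know whether the boundaries remain smooth in their presence.

\appendix
\section{Three explicit computations}\label{app}

\paragraph{Identity \eqref{eq:LU}.}
We have $\LL1=-F_0$ and
\[
 \LL\lambda=-\lambda(A+F_1+F_0)=-\lambda\Bigl(2\nu\omega(1-\omega)\frac{W_\zeta}N-K-\nu(1+\gamma)\omega^2\Bigr).
\]
Since $\omega W=W^2/N$ is homogeneous of degree one in $(W,N)$, the chain rule and \eqref{eq:three} give
\[
 \LL(\omega W)=2\omega-\omega^2\lambda-2AN\omega_\zeta^2 .
\]
Now apply $\LL$ to $U=\X_\tau-\lambda+1+KN-\delta W-\nu(1+\gamma)\omega W$. The terms $K\lambda$, $\delta$, $2\nu(1+\gamma)\omega$ and $\nu(1+\gamma)\omega^2\lambda$ cancel in pairs, and \eqref{eq:LU} remains.

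\paragraph{The equation for $Q$.}
Let
\[
 \mathcal R=Q_\tau-1+\delta Q+\gamma U-\bigl(b+(\gamma-1)\bar a\bigr)Q_\zeta+2\gamma\nu\omega W .
\]
From $(\partial_\zeta-\gamma)Q=-\gamma W$,
\[
 \frac{\mathcal R_\zeta-\gamma\mathcal R}{\gamma}=-W_\tau+1-\delta W+U_\zeta-\gamma U+\bigl(b+(\gamma-1)\bar a\bigr)W_\zeta+2\nu\bigl((\omega W)_\zeta-\gamma\omega W\bigr).
\]
By \eqref{eq:W} and \eqref{eq:elem}, the right side equals $2U-2\bar aW_\zeta+2(\bar a-A)W_\zeta=0$.

\paragraph{Identity \eqref{eq:Uw}.}
We have $U_\zeta=W_\zeta U_w$ and $AU_{\zeta\zeta}=AW_\zeta^2U_{ww}+(U_w-A_\zeta)U_\zeta$. The time derivative at fixed $w$ is the one at fixed $\zeta$ plus $\rho_\tau U_\zeta$. It therefore equals
\[
 AW_\zeta^2U_{ww}+(U_w+\rho_\tau+F_1-A_\zeta)U_\zeta+F_0U+\LL U .
\]
By \eqref{eq:hodo} and \eqref{eq:elem}, the bracket is $-f/W_\zeta-2\nu\omega(1-\omega)$. In particular, the terms quadratic in $U_w$ cancel.

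\end{document}
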